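# Generic Lipschitzian Stability of Parametric Variational Inequalities in Hilbert Spaces and Its Failure over a Polyhedric Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether solutions of variational inequalities are robustly Lipschitz stable for most parameters, as the Sard–Smale theorem guarantees for equations. The decision space is a separable Hilbert space and the parameter space is a separable Banach space. The base mapping is $C^1$, with surjective derivative in the parameter and coercive-plus-compact derivative in the decision variable. For polyhedric sets, the standard infinite-dimensional substitute for polyhedra, the answer is negative in general. We construct a compact polyhedric set and a monotone linear variational inequality over it whose solution map is single-valued and continuous but nowhere Lipschitz-like. Over the same set, unstable solutions persist on a $C^1$-open set of base mappings.

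We also establish three positive results. Over any closed convex set, all solutions are pointwise Lipschitz stable for almost every parameter. Over any polyhedric set and for a residual set of parameters, the Lipschitz-like property is equivalent to the injectivity of one linear operator. Finally, we characterize the convex sets for which robust stability always holds almost everywhere. They include generalized polyhedra and sets defined by pointwise bounds in $L^2$ or $H^1_0$.

**Keywords:** Variational analysis, parametric variational inequalities, robust Lipschitzian stability, polyhedric sets, generalized polyhedra, Sard–Smale theorem, Haar null sets

## 1 Introduction

Parametric variational inequalities describe how optimal solutions and equilibria respond to changes in the data. Following Robinson [19], we write them as generalized equations

$$0\in f(p,x)+N(x;\Theta), \tag{1.1}$$

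where $N(\cdot;\Theta)$ is the normal cone mapping to a nonempty closed convex set $\Theta$. Throughout the paper, $x$ belongs to a separable real Hilbert space $X$, identified with its dual, and $p$ belongs to a separable Banach space $Z$. Our object is the *solution map*

$$S(p):=\big\{x\in X\,\big|\ 0\in f(p,x)+N(x;\Theta)\big\}. \tag{1.2}$$

Most results on robust Lipschitzian behavior of (1.2) are tests at a given point of its graph. Dontchev and Rockafellar [6] treated finite-dimensional polyhedra, and Ma and Sun [14] extended their equivalence between the Lipschitz-like property and strong regularity to $C^2$-cone reducible sets. In reflexive spaces, coderivative tests were obtained by Henrion, Mordukhovich and Nam [12] for polyhedra, and by Ban, Mordukhovich and Song [1] for *generalized polyhedra*

$$\Theta=\big\{x\in X\,\big|\ Gx=b,\ \ \langle a_i,x\rangle\le c_i\ \text{ for } i=1,\dots,m\big\}, \tag{1.3}$$

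where $G$ is a bounded linear operator.

The paper [1] is our starting point. Its infinite-dimensional test assumes the surjectivity of $\nabla_pf$ and a compactness-type condition on $\nabla_xf$. For equations, hypotheses of this kind lead to the Sard–Smale theorem [22]: for most parameters, *every* solution is stable. Is the same true for (1.1)? In finite dimensions such statements are known for complementarity problems [20], nonlinear programs [23], and semialgebraic problems [7, 13].

Problems of optimal control and mechanics usually have infinitely many inequality constraints. For them the role of (1.3) is played by the *polyhedric sets* of Haraux [11] and Mignot [15]; see [3, 24]. Like polyhedra, these sets contribute no curvature term to sensitivity formulas, and they have been used in the study of robust stability [16]. One might therefore expect them to satisfy a Sard–Smale theorem.

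The main goal of this paper is to settle this question. We work with *admissible* base mappings: $f$ is $C^1$, $\nabla_pf$ is surjective, and $\nabla_xf$ is the sum of a coercive and a compact operator. "Almost every" refers to Haar null sets.

Our principal result, Theorem 5.5, is that the expectation is false in every infinite-dimensional $X$. There are a compact polyhedric set $\Theta$ and an orthogonal projection $P$ of rank two such that

$$p\in x-Px+N(x;\Theta)$$

has a unique solution for each $p$, while *no* parameter is robustly stable. Moreover, over this set unstable solutions occur for a $C^1$-open set of base mappings. Thus genericity is not restored by perturbing the whole base mapping.

Three positive results delimit the failure.

- For any closed convex $\Theta$ and almost every $p$, all solutions are pointwise Lipschitz stable (Theorem 5.1).
- For polyhedric $\Theta$ and a residual set of $p$, pointwise and robust stability coincide and are decided by one linear test (Theorem 5.2).
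- Robust stability holds almost everywhere for all admissible $f$ exactly when solution maps of coercive problems over $\Theta$ are weakly strictly differentiable almost everywhere (Theorem 5.3). This covers (1.3), finite-dimensional polyhedric sets, and sets with bounds in vector lattices with continuous lattice operations (Corollary 5.4).

Thus measure and category each give half of a Sard–Smale theorem over polyhedric sets. Our example shows that the two large sets of parameters can be disjoint.

Several ideas come from earlier work. The finite-dimensional reduction is that of Smale [22], and the measure argument for Theorem 5.1 is in the spirit of Shannon [21]. Almost everywhere strict differentiability was studied by Borwein and Moors [4]. Limits of derivatives for the obstacle problem, which are related to Proposition 4.1, were described by Rauls and Wachsmuth [18]. The counterexample imitates Pompeiu's differentiable increasing function with dense critical points [17]. Its new ingredient is a family of flattened simplices, which we analyze with the polynomial used to prove that cyclic polytopes are neighborly [9].

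Section 2 fixes the terminology and states the tools. Sections 3 and 4 are technical: the former parameterizes the graph of (1.2), and the latter studies normal cone mappings and constructs the exceptional set. The main results are proved in Section 5.

## 2 Preliminaries from Variational Analysis

We write $\mathbb B$ for the closed unit ball, $\rightharpoonup$ for weak convergence, and $\Pi$ for the metric projection onto $\Theta$. For $x\in\Theta$, the *radial* and *tangent cones* are

$$R(x):=\bigcup_{t>0}t(\Theta-x),\qquad T(x):=\operatorname{cl}R(x).$$

The normal cone $N(x)$ is the polar of $T(x)$. We indicate the set, as in $T(x;\Theta)$, only when needed. The *critical cone* at $(x,v)\in\operatorname{gph}N$ is $K(x,v):=T(x)\cap\{v\}^\perp$. The set $\Theta$ is *polyhedric* if

$$K(x,v)=\operatorname{cl}\big[R(x)\cap\{v\}^\perp\big]\quad\text{for all }(x,v)\in\operatorname{gph}N. \tag{2.1}$$

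A bounded operator $B$ on $X$ is *coercive* if $\langle Bh,h\rangle\ge c\|h\|^2$ for some $c>0$ and all $h$. A $C^1$ mapping $f$ from an open subset of $Z\times X$ into $X$ is *admissible* if, at each point of $\operatorname{gph}S$, the operator $\nabla_pf$ is surjective and $\nabla_xf$ is the sum of a coercive and a compact operator.

We use three stability properties at $(\bar p,\bar x)\in\operatorname{gph}S$. Each is required for some neighborhoods $U$ of $\bar p$ and $V$ of $\bar x$ and some $l\ge0$.

- $S$ has a *Lipschitz localization* if $p\mapsto S(p)\cap V$ is single-valued and Lipschitz on $U$.
- $S$ is *Lipschitz-like* if $S(p)\cap V\subset S(p')+l\|p-p'\|\mathbb B$ for $p,p'\in U$.
- $S$ is *pointwise stable* if $\emptyset\ne S(p)\cap V\subset\bar x+l\|p-\bar p\|\mathbb B$ for $p\in U$.

The first property implies the other two. The first two are robust: each holds on a relatively open subset of $\operatorname{gph}S$.

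A universally measurable set $\Sigma\subset Z$ is *Haar null* if some Borel probability measure vanishes on all its translates. We call subsets of such sets *null*. Null sets have empty interior, and countable unions of null sets are null [5]. Continuous images of Borel sets are universally measurable.

Fix a finite-dimensional subspace $W\subset Z$. A universally measurable set $\Sigma$ is null if and only if there is a Borel probability measure $\mu$ such that

$$\text{for every } p\in Z,\quad \Sigma\cap(p+y+W)\ \text{ is Lebesgue null for }\mu\text{-a.e. } y. \tag{2.2}$$

Necessity follows from Fubini's theorem. For sufficiency, test with the convolution of $\mu$ and a nondegenerate Gaussian measure on $W$.

The following facts can be found in [2, Chapter 6], [8, Chapter 3], and [10], respectively.

**Theorem 2.1 (differentiability, area formula, and invariance of domain).**

**(i)** *A Lipschitz mapping from an open subset of $Z$ into $X$ is Gâteaux differentiable on a Borel set whose complement in the domain is null.*

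**(ii)** *If $F$ is a Lipschitz mapping from an open subset of $\mathbb R^n$ into $\mathbb R^n$ and $\Sigma$ is a measurable subset of its domain, then*
$$\int_\Sigma|\det F'(z)|\,dz=\int_{\mathbb R^n}\#\big(\Sigma\cap F^{-1}(p)\big)\,dp.$$

**(iii)** *A continuous injective mapping from an open subset of $Z$ into $Z$ is open if it differs from the identity by a mapping with relatively compact range.*

Finally, a Lipschitz mapping $s$ is *weakly strictly differentiable* at $z$ if it is Gâteaux differentiable there and, for each $d\in Z$,

$$\frac{s(z'+td)-s(z')}{t}\rightharpoonup s'(z)d\quad\text{as } z'\to z,\ t\downarrow0.$$

It suffices to check this for countable dense sets of directions and of test vectors in $X$. Hence such points form a Borel set.

## 3 Local Parameterization of Solution Maps

In this section we reduce the study of $S$ to the inversion of a finite-dimensional Lipschitz perturbation of the identity.

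A *chart* for $S$ is a triple $(O,E,s)$, where $O\subset Z$ is open, $E\colon X\to Z$ is a bounded operator of finite rank, and $s\colon O\to X$ is bounded and Lipschitz. Putting

$$F(z):=z+Es(z),\qquad W:=E(X), \tag{3.1}$$

we require that $z\mapsto(F(z),s(z))$ map $O$ onto a relatively open subset of $\operatorname{gph}S$.

The inverse of this parameterization is $(p,x)\mapsto p-Ex$. So the graphs of $S$ and $F^{-1}$ are locally in a bi-Lipschitz correspondence that preserves $p$. Consequently, *each of the three stability properties holds for $S$ at $(F(z),s(z))$ if and only if it holds for $F^{-1}$ at $(F(z),z)$.*

**Proposition 3.1 (existence of charts).** *Let $f$ be admissible. Then $\operatorname{gph}S$ is covered by countably many charts for which $\nabla_xf+\nabla_pf\circ E$ is coercive at all points $(F(z),s(z))$. Around a point where $\nabla_xf$ is coercive, one can take $E=0$.*

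**Proof.** Fix $(\bar p,\bar x)\in\operatorname{gph}S$. Compact operators on $X$ are norm limits of finite-rank ones, so $\nabla_xf(\bar p,\bar x)+C$ is coercive for some $C$ of finite rank. By surjectivity, $C=\nabla_pf(\bar p,\bar x)E$ with $E$ of finite rank. Put

$$g(z,x):=f(z+Ex,x),\qquad \bar z:=\bar p-E\bar x. \tag{3.2}$$

Then $\nabla_xg$ is bounded and uniformly coercive near $(\bar z,\bar x)$. Choose a small $\rho>0$, a small closed ball $V$ around $\bar x$, and then a small open ball $O$ around $\bar z$. For $z\in O$, the mappings $x\mapsto\Pi(x-\rho g(z,x))$ are uniform contractions of $V$ into its interior.

Their fixed points $s(z)$ are Lipschitz in $z$ and are the only solutions in $V$ of $0\in g(z,x)+N(x)$. This gives a chart onto
$$\big\{(p,x)\in\operatorname{gph}S\,\big|\ p-Ex\in O,\ x\in\operatorname{int}V\big\}.$$
Countably many charts suffice by separability. △

Fix a chart. Call $z\in O$ *regular* if $s$ is Gâteaux differentiable at $z$ and $F'(z)=I+Es'(z)$ is invertible. By the Fredholm alternative, invertibility of $F'(z)$ is equivalent to its injectivity, to its surjectivity, and to the invertibility of $F'(z)|_W$ on $W$. The regular points form a Borel set.

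**Lemma 3.2 (images of small sets).**

**(i)** *If $\Sigma\subset O$ is closed in $Z$, then $F(\Sigma)$ is closed.*

**(ii)** *$F$ maps null Borel sets to null sets. It also maps the set of nonregular points to a null set.*

**(iii)** *A Borel set of regular points with null image is null.*

**Proof.** Assertion (i) holds because $Es$ is bounded with values in $W$. Next,
$$F(\Sigma)\cap(p+W)=F\big(\Sigma\cap(p+W)\big)\quad\text{for all }p.$$
Apply Theorem 2.1(ii) on each plane $p+W$. There $F$ preserves Lebesgue null sets and maps the points with $\det F'(z)|_W=0$ to a Lebesgue null set. Also, a set of regular points of positive measure has an image of positive measure. Now (ii) and (iii) follow from (2.2) and Theorem 2.1(i). △

For an invertible operator $Q$ on $W$ and $\delta>0$, let $M(Q,\delta)$ be the set of $z$ such that $\operatorname{dist}(z,Z\setminus O)\ge2\delta$ and

$$\|F(z+w)-F(z)-Qw\|\le\tfrac12\|Qw\|\quad\text{for all } w\in W,\ \|w\|\le\delta. \tag{3.3}$$

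This set is closed. Difference quotients of a Lipschitz mapping are equicontinuous in the direction, and the unit sphere of $W$ is compact. Hence each regular point lies in some $M(Q,1/k)$, with $k\in\mathbb N$ and $Q$ in a fixed countable dense set of invertible operators. For the same reason, a regular point at which $s$ is weakly strictly differentiable is *interior* to some $M(Q,\delta)$.

**Lemma 3.3 (local inversion).** *Let $M=M(Q,\delta)$. There are $c,\delta'>0$ such that*

$$\|z'-z\|\le c\|F(z')-F(z)\|\quad\text{whenever } z\in M,\ \|z'-z\|\le\delta'. \tag{3.4}$$

*The mapping $F^{-1}$ is pointwise stable at $(F(z),z)$ for $z\in M$, and it has a Lipschitz localization there for $z\in\operatorname{int}M$.*

**Proof.** Let $l$ be a Lipschitz constant of $Es$, and put $\delta':=\delta/(1+l)$. For $z,z'$ as in (3.4), set $d:=F(z')-F(z)$ and $w:=Es(z)-Es(z')$. Then $z'=z+w+d$ and $\|w\|\le\delta$. By (3.3),
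$$\tfrac12\|Qw\|\le\|F(z+w)-F(z)\|\le\|F(z+w)-F(z')\|+\|d\|\le(2+l)\|d\|,$$
which gives (3.4).

Now let $z\in M$ and let $d\in Z$ be small. For $w\in W$ with $\|w\|\le\delta$, write
$$F(z+d+w)-F(z)-d=Qw+r(w).$$
Then $r(w)\in W$ and $\|r(w)\|\le\frac12\|Qw\|+l\|d\|$. Thus $-Q^{-1}r$ maps $\{w\in W\mid\|Qw\|\le2l\|d\|\}$ into itself. By Brouwer's theorem, $F(z)+d$ has a preimage within distance $O(\|d\|)$ of $z$. Together with (3.4), this proves both stability assertions. △

The next observation will be our way of detecting instability.

**Lemma 3.4 (monotonicity in charts of rank one).** *Let $W=\mathbb Rd$ with $d\neq0$, and define $\sigma$ by*
$$F(z'+td)-F(z')=\sigma(z',t)\,d,\qquad t>0.$$
*If $F^{-1}$ is Lipschitz-like at $(F(z),z)$, then $\sigma$ is nonzero and has constant sign for $(z',t)$ near $(z,0)$.*

**Proof.** The mapping $F$ is open on an open ball $O'$ around $z$. Preimages of points on a line parallel to $d$ lie on that line. So the restriction of $F$ to each such chord of $O'$ is a continuous open mapping of an interval into a line. It has no local extrema and is therefore strictly monotone. Hence the continuous function $\sigma$ has no zero on the convex set $\{(z',t)\mid t>0,\ z'\in O',\ z'+td\in O'\}$. △

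We conclude with the differentiability theorem of Haraux and Mignot in the form needed below.

**Proposition 3.5 (derivatives over polyhedric sets).** *Let $\Theta$ be polyhedric, and take a chart from Proposition 3.1. For $z\in O$ put $(p,x):=(F(z),s(z))$ and $K:=K(x,-f(p,x))$. Then $s$ is directionally differentiable at $z$, and the following hold.*

**(i)** *If $K$ is not a subspace, then $s'(z;d)+s'(z;-d)\ne0$ for some $d$.*

**(ii)** *If $K$ is a subspace, then $s$ is Gâteaux differentiable at $z$. In this case $z$ is regular if and only if*

$$\big[h\in K,\ \ \nabla_xf(p,x)h\in K^\perp\big]\Longrightarrow h=0. \tag{3.5}$$

**Proof.** Write $A:=\nabla_xf(p,x)$, $D:=\nabla_pf(p,x)$, $B:=A+DE$, and $v:=-f(p,x)$. Given $d$, define $h_t$ and $w_t$ by
$$s(z+td)=x+th_t,\qquad -g(z+td,x+th_t)=v+tw_t,$$
with $g$ from (3.2). Then $h_t$ is bounded and $w_t=-Bh_t-Dd+o(1)$.

For $k\in R(x)\cap\{v\}^\perp$ and small $t$, test the normal $v+tw_t$ with the point $x+tk$. This gives
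$$\langle w_t,k-h_t\rangle\le t^{-1}\langle v,h_t\rangle\le0.$$
Taking $k=0$ shows that $\langle v,h_t\rangle\to0$, so each weak cluster point $h$ of $h_t$ belongs to $K$. By (2.1),
$$\limsup_{t\downarrow0}\,\langle Bh_t+Dd,h_t-k\rangle\le0\quad\text{for all }k\in K.$$
With $k=h$, coercivity gives strong convergence along the corresponding sequence. Therefore $s'(z;d)$ exists and is the unique solution of

$$h\in K,\qquad\langle Bh+Dd,k-h\rangle\ge0\quad\text{for all } k\in K. \tag{3.6}$$

If $h\in K$ and $-h\notin K$, choose $d$ with $Dd=-Bh$. Then $s'(z;d)=h$, while $s'(z;-d)\in K$. This proves (i).

If $K$ is a subspace, (3.6) is the linear equation
$$h\in K,\qquad Ah+D(d+Eh)\in K^\perp,$$
and $F'(z)d=d+Eh$. Thus $d\mapsto s'(z)d$ and $h\mapsto-Eh$ are mutually inverse bijections between $\ker F'(z)$ and $\{h\in K\mid Ah\in K^\perp\}$. This proves (ii). △

## 4 Normal Cone Mappings to Polyhedric Sets

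Polyhedricity controls difference quotients of $N$ taken from a fixed point of its graph. Robust stability involves quotients between two moving points. We first show that these behave well for familiar sets, and then construct a polyhedric set for which they do not.

Suppose that $X$ is a vector lattice in which $x\mapsto x^+$ is continuous. A closed convex set $\Theta$ *has bounds* if
$$x,y\in\Theta,\quad x\wedge y\le u\le x\vee y\quad\Longrightarrow\quad u\in\Theta.$$
Examples are the sets $\{a\le x\le b\}$ in $L^2$, $H^1$, or $H^1_0$, with measurable extended-real-valued $a$ and $b$. The polyhedricity of such sets is classical [11, 15, 24], and we recall its short proof along the way.

**Proposition 4.1 (weak limits of difference quotients).** *Let $\Theta$ be a generalized polyhedron, a finite-dimensional polyhedric set, or a set with bounds. Then $\Theta$ is polyhedric. Furthermore, suppose that $K=K(x,v)$ is a subspace, that $(x_n,v_n)$ and $(x_n',v_n')$ converge to $(x,v)$ in $\operatorname{gph}N$, and that*
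$$(h_n,w_n):=t_n^{-1}(x_n'-x_n,\ v_n'-v_n)\rightharpoonup(h,w)$$
*for some $t_n>0$. Then $h\in K$ and $w\in K^\perp$.*

**Proof.** In the first two cases, a translate of $\Theta$ is the orthogonal sum of a finite-dimensional polyhedric set and a closed subspace. It is therefore polyhedric, and we may assume that $\dim X<\infty$.

The convex cones $R(x)\cap\{v\}^\perp$ and $N(x)+\mathbb Rv$ are dense in $K$ and $K^\perp$, respectively, and hence equal to them. Thus $x+h'\in\Theta$ and $v+w'\in N(x)$ for all small $h'\in K$ and $w'\in K^\perp$. As $v+w'\perp h'$, we also have $v+w'\in N(x+h')$. Since $(x',v')\mapsto x'+v'$ is injective on $\operatorname{gph}N$, this graph coincides near $(x,v)$ with $(x,v)+K\times K^\perp$. The conclusion follows.

Now let $\Theta$ have bounds. The lattice operations are continuous and, by homogeneity, map bounded sets to bounded sets. Write $u\prec k$ if $-k^-\le u\le k^+$. Then $y,y+k\in\Theta$ and $u\prec k$ imply $y+u\in\Theta$. The continuous mapping
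$$m(a,b):=a^+\wedge b^+-a^-\wedge b^-$$
satisfies $m(a,b)\prec a$ and $m(a,b)\prec b$, and $m(a,b)=a$ when $a\prec b$. It follows that both $R(x)$ and $T(x)$ contain, together with $k$, every $u\prec k$.

Take any $(x,v)\in\operatorname{gph}N$, any $k\in K(x,v)$, and $k_i\in R(x)$ with $k_i\to k$. Then $u_i:=m(k,k_i)\in R(x)$ tends to $k$, and $k-u_i\prec k$. Thus $\langle v,u_i\rangle$ and $\langle v,k-u_i\rangle$ are nonpositive and have sum zero. This proves (2.1).

*Proof that $w\in K^\perp$.* For $k\in K$, choose $k_i\to k$ and $k_i'\to-k$ in $R(x)$. Then $m(k_i,-k_i')\to k$, and these vectors lie in $R(x)\cap-R(x)$. So it suffices to prove $\langle w,k\rangle=0$ when $x\pm k\in\Theta$. Passing to $k^+$ and $k^-$, we may assume $k\ge0$. Put
$$e_n:=\big(k-|x_n-x|-|x_n'-x|\big)^+\to k.$$
Then
$$x_n\le x_n+e_n\le x_n\vee(x+k),\qquad x_n\wedge(x-k)\le x_n-e_n\le x_n.$$
Hence $x_n\pm e_n\in\Theta$, and likewise $x_n'\pm e_n\in\Theta$. Therefore $\langle w_n,e_n\rangle=0$, and so $\langle w,k\rangle=0$.

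*Proof that $h\in K$.* We first claim that

$$0\le u\le h^+,\quad u\in R(x)\cup-R(x)\quad\Longrightarrow\quad u\in K. \tag{4.1}$$

Fix $j\in\mathbb N$. The functional $\langle v,\cdot\rangle$ does not change sign on the order interval $[0,ju]$. The vectors $u_n:=(ju)\wedge h_n^+$ are bounded, and both $x_n+t_nu_n$ and $x_n'-t_nu_n$ lie in $\Theta$. Thus $\langle v_n,u_n\rangle\le0\le\langle v_n',u_n\rangle$, which gives $\langle v,u_n\rangle\to0$.

Choose $n_1<\dots<n_j$ so that $|\langle v,u_{n_i}\rangle|\le1/j$ and the pairwise inner products of the vectors $h_{n_i}-h$ are at most $1/j$ in modulus. The mean $\bar h_j$ of the $h_{n_i}$ then satisfies $\|\bar h_j-h\|^2=O(1/j)$. Moreover,
$$0\le u\wedge\bar h_j^+\le\frac1j\sum_{i=1}^ju_{n_i}\le ju.$$
Hence $|\langle v,u\wedge\bar h_j^+\rangle|\le1/j$. Letting $j\to\infty$ gives $\langle v,u\rangle=0$. Since $K$ is a subspace, (4.1) follows.

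All $h_n$ lie in the subspace $R(x)-R(x)$, so $k_i-k_i'\to h$ for some $k_i,k_i'\in R(x)$. The vectors $y_i:=h^+\wedge(k_i-k_i')^+$ converge to $h^+$, and
$$y_i=y_i\wedge k_i^++(y_i-k_i^+)^+.$$
Both summands lie in $[0,h^+]$. The first belongs to $R(x)$. The second is at most $(k_i')^-$ and so belongs to $-R(x)$. By (4.1), $y_i\in K$, and thus $h^+\in K$. Exchanging the two sequences gives $h^-\in K$. △

We turn to the construction. Its building block is a simplex with a distinguished direction $\ell$. The essential property is that the tangent cone at a face is nearly orthogonal to $\ell$ whenever the face itself is, with a linear estimate independent of the dimension.

**Lemma 4.2 (flattened moment simplices).** *For each $n\in\mathbb N$ there are an $n$-dimensional simplex $\Delta\subset\mathbb R^n$ and a unit vector $\ell$ such that*

$$\langle\ell,h\rangle^2\le\Big(2\|P_\xi\ell\|^2+\frac3n\Big)\|h\|^2\quad\text{for all }\xi\in\Delta,\ h\in T(\xi;\Delta). \tag{4.2}$$

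*Here $P_\xi$ is the orthogonal projection onto $T(\xi;\Delta)\cap-T(\xi;\Delta)$.*

**Proof.** Let $\gamma(t):=(t,t^2,\dots,t^n)$, and let $\Delta^0$ be the simplex with vertices $\gamma(0),\dots,\gamma(n)$. Denote by $\pi_m$ the orthogonal projection onto the first $m$ coordinates.

Consider the face with index set $I$, where $|I|=k+1$. At its relative interior points, the tangent cone is
$$T_I=\Big\{\sum_{i=0}^nc_i\gamma(i)\ \Big|\ \sum_{i=0}^nc_i=0,\ \ c_i\ge0\text{ for }i\notin I\Big\}.$$
The lineality space $L_I$ of this cone has dimension $k$ and is given by $c_i=0$ for $i\notin I$.

The condition $\pi_mh=0$ means that $\sum_ic_i\varphi(i)=0$ for all polynomials $\varphi$ of degree at most $m$. By interpolation, $L_I\cap\ker\pi_k=\{0\}$. We also have
$$T_I\cap\ker\pi_m=\{0\}\quad\text{for } m:=\min\{2k+2,n\}.$$
This is trivial if $m=n$. Otherwise the polynomial $\varphi(t)=\prod_{i\in I}(t-i)^2$ forces $c_i=0$ for $i\notin I$, and we are back in $L_I$. By compactness there is $C$ such that $\|h\|\le C\|\pi_mh\|$ on $T_I$ and $\|h\|\le C\|\pi_kh\|$ on $L_I$.

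For $0<\varepsilon<1$, put
$$J_\varepsilon:=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^n),\qquad\Delta:=J_\varepsilon\Delta^0,\qquad\ell:=n^{-1/2}(1,\dots,1).$$
Then $\|h-\pi_mh\|\le C\varepsilon\|h\|$ on $J_\varepsilon T_I$. Hence on this cone
$$|\langle\ell,h\rangle|\le\Big(\sqrt{(2k+2)/n}+C\varepsilon\Big)\|h\|.$$
Similarly, $\|h-\pi_kh\|\le C\varepsilon\|h\|$ on the $k$-dimensional space $J_\varepsilon L_I$. The projection onto this space therefore tends to $\pi_k$, and $\|P_\xi\ell\|^2\to k/n$ as $\varepsilon\downarrow0$. There are finitely many faces, so (4.2) holds for small $\varepsilon$. △

Let $X$ be infinite-dimensional, and write it as the orthogonal sum
$$X=\mathbb R^2\oplus\bigoplus_{j\ge1}\mathbb R^{2^j},\qquad x=(x_0,x_1,x_2,\dots).$$
Take $\Delta_j$ and $\ell_j$ from Lemma 4.2 with $n=2^j$. Property (4.2) is invariant under translations and dilations. So, given $\rho>0$, we may assume that
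$$0\in\operatorname{int}\Delta_j,\qquad\Delta_j\subset2^{-j-1}\rho\,\mathbb B.$$
Choose a dense sequence $(u_j)$ in the unit circle of $\mathbb R^2$, and define

$$\Theta_*:=\Big\{x\in X\ \Big|\ x_j\in\Delta_j\text{ for } j\ge1,\quad x_0=\sum_{j\ge1}\langle\ell_j,x_j\rangle u_j\Big\}. \tag{4.3}$$

This is a continuous affine image of the compact product $\prod_j\Delta_j$. Hence it is compact and convex, and it lies in $\rho\mathbb B$.

**Theorem 4.3 (a polyhedric set with flat pieces everywhere).** *The set $\Theta_*$ is polyhedric. Furthermore, let $v\in N(x;\Theta_*)$, and let $u\in\mathbb R^2$ be a unit vector orthogonal to $v_0$. Then there are $x^k\to x$, $v^k\to v$, and $h^k\to(u,0,0,\dots)$ such that, for each $k$,*

$$x^k+th^k\in\Theta_*\quad\text{and}\quad v^k\in N(x^k+th^k;\Theta_*)\quad\text{for all sufficiently small }|t|. \tag{4.4}$$

**Proof.** For $y\in X$ and $j\ge1$, put $\hat y_j:=y_j+\langle y_0,u_j\rangle\ell_j$. For any $x\in\Theta_*$ we have

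$$\langle y,h\rangle=\sum_{j\ge1}\langle\hat y_j,h_j\rangle\quad\text{for all } h\in R(x). \tag{4.5}$$

The components $x_j$ with $j\ge1$ vary independently in (4.3). Therefore

$$v\in N(x;\Theta_*)\iff\hat v_j\in N(x_j;\Delta_j)\ \text{ for all } j\ge1. \tag{4.6}$$

*Polyhedricity.* Fix $v\in N(x)$, and put $T_j:=T(x_j;\Delta_j)$ and $K_j:=T_j\cap\{\hat v_j\}^\perp$. Let $h\in K(x,v)$, and choose $r^n\in R(x)$ with $r^n\to h$. Then $r^n_j$ and $h_j$ belong to $T_j$. By (4.5), the nonpositive numbers $\langle\hat v_j,r_j^n\rangle$ have sum $\langle v,r^n\rangle\to0$. Hence $h_j\in K_j$ for each $j\ge1$.

By the bipolar theorem, it suffices to show that $\langle y,h\rangle\le0$ for each $y$ in the polar of $R(x)\cap\{v\}^\perp$. Since $\Delta_j$ is a polytope, each element of $K_j$ is a radial direction of $\Delta_j$ at $x_j$. Varying the $j$th component alone, with $x_0$ adjusted according to (4.3), we get

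$$\langle\hat y_j,k\rangle\le0\quad\text{for all }k\in K_j. \tag{4.7}$$

Let $P_j$ be the projection onto the subspace $T_j\cap-T_j$, which is contained in $K_j$. Put $a_j:=\langle y_0,u_j\rangle$. By (4.7), $P_j\hat y_j=0$, that is, $a_jP_j\ell_j=-P_jy_j$. With $\kappa_j:=2\|P_j\ell_j\|^2+3\cdot2^{-j}$, this yields
$$\sum_{j\ge1}a_j^2\kappa_j\le2\sum_{j\ge1}\|y_j\|^2+3\|y_0\|^2<\infty.$$
For any $r\in X$ with $r_j\in T_j$ for all $j\geq1$, estimate (4.2) gives
$$\sum_{j>m}|a_j\langle\ell_j,r_j\rangle|\le\Big(\sum_{j>m}a_j^2\kappa_j\Big)^{1/2}\|r\|.$$
Thus the series (4.5) for $r^n$ converge uniformly in $n$. Passing to the limit and using (4.7), we obtain
$$\langle y,h\rangle=\sum_{j\ge1}\langle\hat y_j,h_j\rangle\le0.$$
This proves (2.1).

*Flat pieces.* Choose a set $I_k$ of $k$ indices $j>k$ with $\|u_j-u\|\le1/k$. Obtain $x^k\in\Theta_*$ from $x$ by replacing $x_j$ with $0$ for $j\in I_k$ and adjusting $x_0$. Obtain $v^k$ from $v$ by replacing $v_j$ with $-\langle v_0,u_j\rangle\ell_j$ for $j\in I_k$. Then $x^k\to x$. Since $v_0\perp u$,
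$$\|v^k-v\|\le\Big(\sum_{j>k}\|v_j\|^2\Big)^{1/2}+k^{-1/2}\|v_0\|\to0.$$

Define $h^k$ by
$$h_0^k:=\frac1k\sum_{j\in I_k}u_j,\qquad h^k_j:=\frac1k\ell_j\ \text{ for }j\in I_k,$$
with all other components zero. Then $h^k\to(u,0,0,\dots)$. As $0\in\operatorname{int}\Delta_j$, we have $x^k+th^k\in\Theta_*$ for small $|t|$. Finally, $\hat v_j^k=0$ for $j\in I_k$, while $\hat v_j^k=\hat v_j$ for the other $j$. So (4.4) follows from (4.6). △

## 5 Generic Stability and Persistent Instability of Variational Inequalities

We are now in a position to prove the main results. The first one is the part of the Sard–Smale theorem that requires nothing of the constraint set.

**Theorem 5.1 (pointwise stability for almost all parameters).** *Let $\Theta$ be closed and convex, and let $f$ be admissible. For almost every $p$, the map $S$ is pointwise stable at $(p,x)$ for all $x\in S(p)$. If $\Theta$ is polyhedric, then for almost every $p$ and all $x\in S(p)$, the cone $K(x,-f(p,x))$ is a subspace and (3.5) holds.*

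**Proof.** Use the countably many charts of Proposition 3.1. By Lemma 3.2(ii), for almost every $p$ all points of $F^{-1}(p)$ are regular in every chart. The assertions follow from Lemma 3.3 and Proposition 3.5. △

The next theorem gives a pointbased criterion for robust stability over arbitrary polyhedric sets, valid at generic parameters in the sense of category.

**Theorem 5.2 (generic criterion for robust stability over polyhedric sets).** *Let $\Theta$ be polyhedric, and let $f$ be admissible. There is a residual set of parameters $p$ such that, for every $x\in S(p)$, the cone $K=K(x,-f(p,x))$ is a subspace and the following are equivalent:*

**(a)** *Condition (3.5) holds.*

**(b)** *$S$ has a Lipschitz localization at $(p,x)$.*

**(c)** *$S$ is Lipschitz-like at $(p,x)$.*

**(d)** *$S$ is pointwise stable at $(p,x)$.*

**Proof.** It suffices to work in one chart from Proposition 3.1. We discard two meager sets of parameters.

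For $d$ in a countable dense subset of the unit sphere of $Z$ and $k\in\mathbb N$, let $\Sigma_{d,k}$ consist of all $z$ with $\operatorname{dist}(z,Z\setminus O)\ge2/k$ and
$$\|s(z+td)+s(z-td)-2s(z)\|\ge t/k\quad\text{for } 0<t\le1/k.$$
These sets are closed, and they are null by Theorem 2.1(i). By Proposition 3.5(i) and the Lipschitz continuity of $s'(z;\cdot)$, they cover all points at which $K$ is not a subspace. By Lemma 3.2, each $F(\Sigma_{d,k})$ is closed and null, hence nowhere dense. Discard these images.

Next consider the countably many sets $M=M(Q,1/k)$ that cover the regular points. The boundary of $M$ is nowhere dense. Write it as a countable union of closed sets $M'$ of diameter at most $\delta'$, with $\delta'$ from Lemma 3.3. Each $F(M')$ is closed, and $F|_{M'}$ has a Lipschitz inverse by (3.4). This inverse differs from the identity by a bounded mapping into $W$. If $F(M')$ had interior points, then so would $M'$, by Theorem 2.1(iii). Hence $F(M')$ is nowhere dense. Discard these images as well.

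Let $p=F(z)$ be a remaining parameter. Then $K$ is a subspace and $s$ is Gâteaux differentiable at $z$. If (a) holds, then $z$ is regular. It thus belongs to one of the sets $M$, but not to its boundary, and Lemma 3.3 gives (b). Clearly (b) implies (c) and (d).

Assume (c) or (d), and fix $d\in Z$. For small $t>0$ there is $z_t$ with $F(z_t)=p+td$ and $\|z_t-z\|=O(t)$. Since $z_t-z-td\in W$, the quotients $(z_t-z)/t$ converge to some $d'$ along a sequence. As $F$ is Lipschitz, $F'(z)d'=d$. So $F'(z)$ is surjective, $z$ is regular, and (a) follows from Proposition 3.5(ii). △

We say that $\Theta$ has the *Sard property* if, for every $Z$ and every admissible $f$, almost every parameter $p$ is such that $S$ has a Lipschitz localization at $(p,x)$ for all $x\in S(p)$.

**Theorem 5.3 (characterization of the Sard property).** *For a closed convex set $\Theta$, the following are equivalent:*

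**(a)** *$\Theta$ has the Sard property.*

**(b)** *For every admissible $f$ and almost every $p$, the map $S$ is Lipschitz-like at $(p,x)$ for all $x\in S(p)$.*

**(c)** *For every admissible $f$ and every $(\bar p,\bar x)\in\operatorname{gph}S$ at which $\nabla_xf$ is coercive, the Lipschitz localization of $S$ at $(\bar p,\bar x)$ is weakly strictly differentiable almost everywhere near $\bar p$.*

*In this case the exceptional parameters in the Sard property also form a meager set.*

**Proof.** Clearly (a) implies (b).

Assume (c), and take a chart from Proposition 3.1. Applying (c) to the mapping (3.2) shows that $s$ is weakly strictly differentiable almost everywhere in $O$. By Lemma 3.2(ii), for almost every $p$, each $z\in F^{-1}(p)$ is both regular and a point of weak strict differentiability. Such a point is interior to some $M(Q,\delta)$, so Lemma 3.3 gives (a).

The points of $O$ at which there is no Lipschitz localization form a countable union of closed subsets of $Z$. Under (a), the images of these sets are closed and null. This proves the final assertion.

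Now suppose that (c) fails, and take a chart $(O,0,s)$ around a point where it fails. At a point $z$ of Gâteaux but not weak strict differentiability, there are $d\in Z$, $e\in X$, and $\lambda\ne0$ such that

$$\langle e,s'(z)d\rangle<\lambda<\limsup_{z'\to z,\ t\downarrow0}\frac{\langle e,s(z'+td)-s(z')\rangle}{t}. \tag{5.1}$$

The triple $(d,e,\lambda)$ can be chosen in a fixed countable dense set. Hence, for one such triple, the Borel set $\Sigma$ of Gâteaux differentiability points satisfying (5.1) is not null.

Put $Ex:=-\lambda^{-1}\langle e,x\rangle d$. The mapping $\tilde f(p,x):=f(p-Ex,x)$ is admissible, and $(O,E,s)$ is a chart for its solution map. In this chart all points of $\Sigma$ are regular, so $F(\Sigma)$ is not null by Lemma 3.2(iii). On the other hand, for $z\in\Sigma$, (5.1) shows that the function $\sigma$ of Lemma 3.4 takes both signs arbitrarily near $(z,0)$. Thus each parameter in $F(\Sigma)$ has a solution at which the Lipschitz-like property fails, and (b) is violated. △

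**Corollary 5.4 (Sard–Smale theorem for generalized polyhedra and sets with bounds).** *The sets in Proposition 4.1 have the Sard property. Suppose, in addition, that $f$ is admissible and the projection of $\operatorname{gph}S$ into $Z$ is proper. Then, on an open dense set of parameters with null complement, $S$ is locally the union of finitely many (possibly no) Lipschitz functions.*

**Proof.** We verify Theorem 5.3(c). Take a chart from Proposition 3.1 with $E=0$, and let $s$ be Gâteaux differentiable at $z$. By Proposition 3.5, the critical cone $K$ is a subspace.

Let $z_n\to z$ and $t_n\downarrow0$. The quotients $h_n:=(s(z_n+t_nd)-s(z_n))/t_n$ are bounded. With $B$ and $D$ as in (3.6), the corresponding quotients of the normals equal $-Bh_n-Dd+o(1)$. By Proposition 4.1, each weak cluster point $h$ of $h_n$ satisfies $h\in K$ and $Bh+Dd\in K^\perp$. Hence $h=s'(z)d$. Thus $s$ is weakly strictly differentiable at $z$, and Theorem 2.1(i) gives (c).

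Under properness, the exceptional parameters form a closed set. For any other $p$, the set $S(p)$ is compact and discrete, hence finite. Properness also excludes solutions outside the localizations for nearby parameters. △

For instance, Corollary 5.4 applies to one-sided and two-sided obstacle problems in $H_0^1(\Omega)$ for the operator $-\Delta x+\beta(x)-p$, with $p\in H^{-1}(\Omega)$. Here $\Omega$ is bounded, and $\beta\in C^1(\mathbb R)$ is bounded with bounded derivative but need not be monotone.

Our principal theorem shows that polyhedricity alone does not suffice. Let $P$ be the orthogonal projection onto the summand $\mathbb R^2$ in (4.3), and let $d,b$ be its standard basis.

**Theorem 5.5 (failure of generic stability over a polyhedric set).** *Let $X$ be infinite-dimensional, let $\varepsilon:=1/40$, and let $\Theta=\Theta_*$ be the compact polyhedric set (4.3) with $\rho\le\varepsilon$.*

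**(i)** *The mapping $f(p,x):=x-Px-p$ on $X\times X$ is admissible and monotone in $x$. Its solution map is single-valued and continuous on $X$, but is not Lipschitz-like at any point of its graph.*

**(ii)** *Put $g_0(x):=x-2\langle d,x\rangle d-b$. Let $g\colon X\to X$ be any $C^1$ mapping with*
$$\|g(x)-g_0(x)\|\le\varepsilon\quad\text{and}\quad\|\nabla g(x)-\nabla g_0(x)\|\le\varepsilon\quad\text{for all }x\in\Theta_*.$$
*Then $f(p,x):=g(x)-p$ is admissible, and there is $\bar x\in S(0)$ such that $S$ is not Lipschitz-like at $(0,\bar x)$.*

**Proof.** (i) Admissibility and monotonicity are clear. The solutions are the minimizers of the convex function $\frac12\|x-Px\|^2-\langle p,x\rangle$ on the compact set $\Theta_*$. Any two minimizers have the same value of $x-Px$, and this value determines $x$ by (4.3). Thus $S$ is single-valued. It is continuous because its graph is closed and $\Theta_*$ is compact.

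Fix $p$, and put $x:=S(p)$ and $v:=p-x+Px$. Choose a unit vector $u\in\mathbb R^2$ orthogonal to $v_0$, and apply Theorem 4.3. For small $t$, the parameter
$$p^k_t:=(I-P)(x^k+th^k)+v^k$$
satisfies $S(p_t^k)=x^k+th^k$. We have $(p^k_0,x^k)\to(p,x)$, while for small $t\neq0$
$$\frac{\|S(p^k_t)-S(p^k_0)\|}{\|p^k_t-p^k_0\|}=\frac{\|h^k\|}{\|h^k-Ph^k\|}\to\infty\quad\text{as }k\to\infty.$$
Hence $S$ is not Lipschitz-like at $(p,x)$.

(ii) Put $r:=g-g_0$ and
$$g_1(x):=g(x)+2\langle d,x\rangle d=x-b+r(x).$$
On $\Theta_*$, the mapping $r$ is $\varepsilon$-Lipschitz and $\nabla g_1$ is coercive. In particular, $f$ is admissible.

For each $z\in X$, the inclusion $z\in g_1(x)+N(x)$ has a unique solution $s(z)$, namely the fixed point in $\Theta_*$ of $x\mapsto\Pi(z+b-r(x))$. The mapping $s$ is bounded and has Lipschitz constant $(1-\varepsilon)^{-1}$. It gives a chart of the whole graph of $S$, with
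$$F(z)=z-2\langle d,s(z)\rangle d.$$

Write $F(ad)=\alpha(a)d$ for $a\in\mathbb R$. The function $\alpha$ is continuous and $\alpha(a)-a$ is bounded, so $\alpha$ has a smallest zero $\bar a$. Put $\bar z:=\bar ad$ and $\bar x:=s(\bar z)\in S(0)$. Since $\alpha(a)<0$ for $a<\bar a$, the function $\sigma$ of Lemma 3.4 takes positive values arbitrarily near $(\bar z,0)$.

It remains to find negative values. The normal $v:=-g(\bar x)$ satisfies $\|v-b\|\le\|\bar x\|+\varepsilon\le2\varepsilon$. Hence $v_0/\|v_0\|$ is within $4\varepsilon$ of $b$. Rotating it by a right angle gives a unit vector $u\perp v_0$ with $\|u-d\|\le4\varepsilon$.

Apply Theorem 4.3 at $(\bar x,v)$. For large $k$ we have $\|h^k-d\|\le5\varepsilon$. The points
$$z_t^k:=g_1(x^k+th^k)+v^k$$
satisfy $z_0^k\to\bar z$ and, for small $t>0$,
$$s(z_t^k)=x^k+th^k,\qquad\|z^k_t-z^k_0-td\|\le\big(5\varepsilon+\varepsilon(1+5\varepsilon)\big)t\le7\varepsilon t.$$
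Therefore
$$\|s(z_0^k+td)-s(z_0^k)-td\|\le\Big(\frac{7\varepsilon}{1-\varepsilon}+5\varepsilon\Big)t<\frac t2,$$
and so
$$\sigma(z_0^k,t)=t-2\big\langle d,\,s(z_0^k+td)-s(z_0^k)\big\rangle<0.$$
By Lemma 3.4, $S$ is not Lipschitz-like at $(0,\bar x)$. △

Our last result shows that measure and category cannot be interchanged in Theorems 5.1 and 5.2, and that sets of this kind occur arbitrarily close to every polytope.

**Corollary 5.6 (sharpness and density).** *Let $X$ be infinite-dimensional.*

**(i)** *In Theorem 5.5(i), the map $S$ is pointwise stable at almost every parameter, but fails to be so on a residual set. For almost every parameter the critical cone is a subspace and (3.5) holds, although $S$ is not Lipschitz-like there.*

**(ii)** *Every nonempty compact convex subset of $X$ is a Hausdorff limit of compact polyhedric sets, each of which satisfies the conclusion of Theorem 5.5(i) for some orthogonal projection $P$ of rank two.*

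**Proof.** Assertion (i) combines Theorems 5.1, 5.2, and 5.5(i).

For (ii), approximate the given set by a polytope $\Omega$. Construct $\Theta_*$, with small $\rho$, in the orthogonal complement of $\operatorname{span}\Omega$. The orthogonal sum $\Omega+\Theta_*$ is compact, polyhedric, and within Hausdorff distance $\rho$ of $\Omega$. Its solution map for $f(p,x)=x-Px-p$ is the direct product of the metric projection onto $\Omega$ and the solution map in Theorem 5.5(i). It is therefore single-valued, continuous, and nowhere Lipschitz-like. △
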